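# A square root law for the number of maps in multi-dimensional martingale optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number of points into which an optimal martingale coupling on $\mathbb R^d$ splits each initial point. De March related this number to the largest number $N(Q)$ of simple real solutions of $Q(y)=A(y)$, where $Q$ is the quadratic map given by the derivative $c_{xyy}$ of the cost, and $A$ ranges over the affine maps. For nondegenerate $Q$ he proved that $d+1\le N(Q)\le 2^d$, and conjectured that $N(Q)=2^d$.

We show that the conjecture fails in all large dimensions, and we find the exponent that replaces it: if $Q$ has Gaussian coefficients, then $N(Q)=2^{d/2+o(d)}$ with probability tending to one. We also prove that $N(Q)\ge 2^{d/150}$ for every nondegenerate $Q$. Hence every nondegenerate smooth cost has marginals with $\mathrm C^1$ densities whose unique optimal coupling needs exponentially many maps.

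**Key words.** Martingale optimal transport, conditional support, real solutions of quadratic systems, square root law.

## 1 Introduction

Martingale optimal transport arose from the computation of model-free price bounds in financial mathematics, see Beiglböck, Henry-Labordère & Penkner [4] and Galichon, Henry-Labordère & Touzi [7]. A martingale has to split mass, so an optimal coupling cannot in general be induced by one map, and the basic structural question is how many maps are needed. On the line, two maps suffice under the martingale Spence–Mirrlees condition $c_{xyy}>0$, by Beiglböck & Juillet [5] and Henry-Labordère & Touzi [10].

In dimension $d$, Ghoussoub, Kim & Lim [9] conjectured that $d+1$ maps suffice when minimizing the distance cost. This was disproved by Lim [13] and by De March [6]. The latter work turns the question into one of real algebraic geometry. The conditional supports of an optimal coupling solve equations $c_x(x,y)=A(y)$ with $A$ affine, and conversely the simple solutions of such an equation can be realized as a conditional support. For a smooth cost, this leads to the maximal number $N_c(x_0)$ of simple real solutions of a quadratic system with prescribed leading part. When the leading part is nondegenerate, [6] places this number between $d+1$ (or $d+2$ for even $d$) and the Bézout number $2^d$, and conjectures that it always equals $2^d$. To our knowledge, neither bound has been improved since.

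We prove two results. The first is that the growth is exponential for every nondegenerate cost. The second is that the conjecture is false for most costs in high dimension: the typical value is the square root of the Bézout number, up to a subexponential factor.

The number $2^{d/2}$ is familiar. It is the mean number of real zeros of $d$ random quadrics, by Shub & Smale [14], and Subag [15] proved concentration around this mean. In a different regime, Gayet & Welschinger [8] showed that real curves with many components are exponentially rare. Estimates of this kind do not bound a maximum. Here the $d^2+d$ coefficients of $A$ are chosen after $Q$, they are unbounded, and the set of those that produce many real solutions may be too thin to be detected by a net. Our theorem says that this freedom gains nothing at the exponential scale.

We obtain it by counting the non-real solutions. After a change of $A$ that makes all $2^d$ complex solutions well separated, we show that only $2^{d/2+o(d)}$ of them are almost real or almost singular. All the others persist, and stay non-real, when we return to the original $A$. Three tools are adapted from elsewhere: the minimal vectors of Kempf & Ness [11], quantitative Sard estimates in the spirit of Yomdin [17], and the use of many nearly orthogonal samples, as in Subag's work on spin glasses [16]. A normalization of quadratic forms close to ours appears in the existence criterion of Barvinok & Rudelson [2].

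Section 2 recalls the results of [6] and states ours. Section 3 contains the proofs: the lower bounds are in Subsection 3.1, and the remaining subsections prove the upper bound.

**Notation.** We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The smallest singular value of a square matrix $M$ is $s_1(M)$. We denote by $\operatorname{cork}_\kappa M$ the largest dimension of a subspace on which $|Mv|\le\kappa|v|$. For square $M$, this is the number of singular values that are at most $\kappa$, so it is unchanged by transposition.

The packing number $\mathcal P_\tau(E)$ is the largest cardinal of a $\tau$-separated subset of $E$, that is, one with mutual distances larger than $\tau$. The orthogonal projection on a subspace $W$ is $\pi_W$. The letter $C$ denotes absolute constants.

A quadratic map $Q:\mathbb R^d\to\mathbb R^d$ has quadratic forms as components, and is extended to $\mathbb C^d$. Its Jacobian matrix $\nabla Q(y)$ is linear in $y$. A zero of a map is simple if the Jacobian matrix is invertible there.

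**The martingale optimal transport problem.** Let $\mu,\nu$ be probability measures on $\mathbb R^d$ in convex order. Let $\mathcal M(\mu,\nu)$ be the set of couplings $\mathbb P(dx,dy)=\mu(dx)\mathbb P_x(dy)$ of $\mu$ and $\nu$ such that $\mathbb P_x$ has barycenter $x$ for $\mu$-a.e. $x$. A coupling is optimal if it maximizes $\mathbb P[c]$ over $\mathcal M(\mu,\nu)$.

## 2 Main results

### 2.1 Conditional supports and quadratic systems

**Definition 2.1.** For a quadratic map $Q$, let $N(Q)$ be the supremum over $A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$ of the number of simple real solutions of
$$Q(y)=Ay+b .$$
Let $\overline N(Q)$ be the same supremum for the number of all distinct real solutions. We say that $Q$ is *complete at infinity* if it has no zero in $\mathbb C^d\setminus\{0\}$.

Completeness at infinity means that the resultant of $Q$ is nonzero, so it holds outside an algebraic hypersurface. For a smooth cost $c$, set
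$$Q_{c,x_0}(y):=c_{xyy}(x_0,x_0)[y,y],\qquad N_c(x_0):=N(Q_{c,x_0}).$$
We use three results of De March [6].

**(D1)** (Theorem 2.19.) If $Q$ is complete at infinity, then $d+1+\mathbf 1_{\{d\text{ even}\}}\le N(Q)\le 2^d$.

**(D2)** (Theorem 2.18.) If $c$ is smooth and $Q_{c,x_0}$ is complete at infinity, there are marginals $\mu,\nu$ with $\mathrm C^1$ densities for which the optimal coupling $\mathbb P$ is unique and $|\operatorname{supp}\mathbb P_x|=N_c(x_0)$, $\mu$-a.e.

**(D3)** (Theorem 2.2 (i).) Under Assumption 2.1 of [6], there are affine maps $A_x$ such that every optimal coupling satisfies $\operatorname{supp}\mathbb P_x\subset\{y:c_x(x,y)=A_x(y)\}$, $\mu$-a.e. That assumption consists of integrability and local Lipschitz conditions on $c$, sub-differentiability in $x$, and absolute continuity of $\mu$ on each irreducible component of $(\mu,\nu)$.

The conjecture stated after Theorem 2.18 of [6] is that $N(Q)=2^d$ whenever $Q$ is complete at infinity.

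### 2.2 An exponential lower bound for all nondegenerate costs

**Theorem 2.2.** *For every $d\ge1$ and every $Q$ complete at infinity, $N(Q)\ge 2^{d/150}$.*

The proof is given in Subsection 3.1. With (D2) we obtain the following.

**Corollary 2.3.** *Let $c$ be a smooth cost such that $Q_{c,x_0}$ is complete at infinity for some $x_0$. Then there are marginals with $\mathrm C^1$ densities whose optimal coupling is unique and satisfies $|\operatorname{supp}\mathbb P_x|\ge 2^{d/150}$, $\mu$-a.e.*

Thus, within this class of costs, no higher-dimensional Spence–Mirrlees condition can guarantee even a polynomial number of maps.

### 2.3 The square root law

We call $Q$ *Gaussian* if
$$Q_i(y)=\sum_{j,l=1}^d g_{ijl}\,y_jy_l,\qquad 1\le i\le d,$$
with independent standard normal coefficients $g_{ijl}$. Such a map is almost surely complete at infinity. An event holds *with high probability* if its probability tends to $1$ as $d\to\infty$.

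**Theorem 2.4.** *Let $Q$ be Gaussian. With high probability,*
$$2^{d/2-1}\ \le\ N(Q)\ \le\ \overline N(Q)\ \le\ 2^{d/2+d^{0.99}} .$$
*In particular, the conjecture $N(Q)=2^d$ is false in every sufficiently large dimension.*

The lower bound is proved in Subsection 3.1 and the upper bound in Subsection 3.7. For the cost $c(x,y)=x\cdot Q(y)$ we have $c_x(x,y)=Q(y)$ and $Q_{c,x_0}=2Q$. So (D2) and (D3) give a two-sided statement on optimal couplings.

**Corollary 2.5.** *Let $Q$ be Gaussian and $c(x,y)=x\cdot Q(y)$. With high probability, both of the following hold.*

*(i) There are marginals with $\mathrm C^1$ densities whose unique optimal coupling satisfies $|\operatorname{supp}\mathbb P_x|\ge2^{d/2-1}$, $\mu$-a.e.*

*(ii) For all marginals satisfying the assumption of (D3), every optimal coupling satisfies $|\operatorname{supp}\mathbb P_x|\le2^{d/2+d^{0.99}}$, $\mu$-a.e.*

**Remark 2.6.** The upper bound cannot hold for all $Q$, since $N(Q)=2^d$ near the map $(y_1^2,\dots,y_d^2)$. We have not optimized the constants $1/150$ and $0.99$. The proof does not locate the smallest dimension in which the conjecture fails.

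## 3 Proofs of the main results

### 3.1 Proof of the lower bounds

**Proof of Theorem 2.2.** For $d\le1500$ we have $2^{d/150}\le d+1$, and (D1) applies. Let $d>1500$, and identify each $Q_i$ with a symmetric matrix.

*Step 1: normalization.* The number $N(Q)$ is invariant under invertible linear changes of the source and of the target. It is lower semicontinuous, because simple zeros persist. Minimize $\sum_i\operatorname{tr}Q_i^2$ over the closure of the orbit of $Q$ under $SL_d(\mathbb R)\times SL_d(\mathbb R)$. The resultant is constant on this closure, so the minimizer is nonzero, and it suffices to prove the bound for it. After scaling, the first order conditions read
$$\operatorname{tr}(Q_iQ_j)=\delta_{ij},\qquad \sum_iQ_i^2=I .$$
After rotating the target, we may also assume $\operatorname{tr}Q_i=0$ for $i<d$. Put $\widetilde Q:=(Q_i)_{i<d}$, and let $\omega$ be uniform on the unit sphere. Then
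$$\mathbb E|\widetilde Q(\omega)|^2=\frac{2(d-1)}{d(d+2)}\le\frac2d,\qquad \|\nabla Q(\omega)\|_{HS}^2=4 .$$

Write $\nabla Q(y)=\sum_jy_jM_j$, so that $\sum M_jM_j^T=\sum M_j^TM_j=4I$. For standard normal $y$, Wick's formula expresses $\mathbb E\operatorname{tr}(\nabla Q(y)^T\nabla Q(y))^2$ as three sums. Two equal $16d$, and the third is at most $16d$ by Cauchy–Schwarz. Hence $\mathbb E\operatorname{tr}(\nabla Q(\omega)^T\nabla Q(\omega))^2\le48/d$.

Let $m:=\lfloor d/27\rfloor-2$. Let $T(\omega)$ be the sum of the squared singular values of $\nabla Q(\omega)$, with the $m+2$ largest omitted. Then
$$0\le T\le4,\qquad \mathbb ET\ge4-\sqrt{48(m+2)/d}\ge 8/3 .$$

*Step 2: restriction to a random subspace.* Let $G$ and $\Pi$ be independent standard Gaussian matrices of sizes $d\times(m+1)$ and $m\times(d-1)$. Let $Z$ be the number of simple zeros of $u\mapsto\Pi\widetilde Q(Gu)$ in $\mathbb{RP}^m$.

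We claim that $N(Q)\ge Z$ almost surely. In a suitable affine chart, these zeros are simple solutions of $\Pi\widetilde Q(y)=0$ on an affine $m$-plane $\{\ell(y)=0\}$, where $\ell:\mathbb R^d\to\mathbb R^{d-m}$ is affine. Choose $\Pi'$ so that $(\Pi\widetilde Q,\Pi'Q)$ is an invertible linear image of $Q$. The solutions persist in the system $\Pi\widetilde Q=0$, $\varepsilon\Pi'Q=\ell$ for small $\varepsilon\neq0$. This system is equivalent to one of the form $Q(y)=Ay+b$.

*Step 3: the mean of $Z$.* Given $G$, apply the Kac–Rice formula [1, Theorem 6.2 and Proposition 6.5] on the open subset of $S^m$ where $\widetilde Q(Gu)\ne0$. For fixed $u$, the vector $y=Gu$ and the restriction $G'$ of $G$ to $u^\perp$ are independent standard Gaussians. The density of $\Pi\widetilde Q(y)$ at $0$ is $(2\pi|\widetilde Q(y)|^2)^{-m/2}$. Conditioning on $\Pi\widetilde Q(y)=0$ leaves $\Pi$ standard Gaussian on $\widetilde Q(y)^\perp$.

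For a standard Gaussian $m\times m$ matrix $G_m$, we have $|S^m|(2\pi)^{-m/2}\mathbb E|\det G_m|=2$, by the case of linear equations. Therefore
$$\mathbb EZ\ge\mathbb E\big[|\widetilde Q(y)|^{-m}\operatorname{vol}_m(\widehat JG')\big].$$
Here $\widehat J$ is $\nabla Q(y)$ followed by an orthogonal projection of corank $2$, and $\operatorname{vol}_m$ is the volume spanned by the columns.

This volume is the product of the distances of each column to the span of the previous ones. Given $y$ and the previous columns, such a distance has the law of $|Mg|$, where $g$ is standard normal and $M$ is $\nabla Q(y)$ followed by a projection of corank at most $m+1$. The Gaussian Poincaré inequality and the interlacing of singular values give
$$(\mathbb E|Mg|)^2\ge\|M\|_{HS}^2-\|M\|^2\ge|y|^2\,T(y/|y|).$$
Put $q:=m/2$ and $Y:=d|\widetilde Q(\omega)|^2$. Since $\mathbb E|y|^{-m}\ge d^{-q}$, Hölder's inequality and $T\le 4$ yield
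$$\mathbb EZ\ge\mathbb E\big[(T/Y)^q\big]\ge\frac{(\mathbb E\,T^{q/(q+1)})^{q+1}}{(\mathbb EY)^q}\ge\frac{(\mathbb ET)^{q+1}}{4(\mathbb EY)^q}\ge\frac23\Big(\frac43\Big)^{m/2}.$$
The right side is at least $0.43\cdot2^{d/131}$, which exceeds $2^{d/150}$ for $d>1500$. $\square$

**Proof of the lower bound in Theorem 2.4.** Extend $Q$ to the forms $\sum_{j,l=0}^dg_{ijl}y_jy_l$ by adding independent standard normal coefficients. By [15, Theorems 1 and 2], their number of common zeros in $\mathbb{RP}^d$, divided by $2^{d/2}$, tends to $1$ in probability. Almost surely these zeros are simple and have $y_0\ne0$. Setting $y_0=1$ gives a system $Q(y)=Ay+b$. $\square$

### 3.2 Normalized systems and their coranks

From now on $Q$ is Gaussian and $d$ is larger than an absolute constant. We fix
$$r:=\lceil d^{0.9}\rceil,\qquad \rho_0:=e^{-d^{0.03}},\qquad \Lambda:=e^{d^{0.05}},\qquad \rho:=e^{-d^{0.07}} .$$
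We write $X\lesssim Y$ if $X\le Y\exp(Cd^{0.98}\log d)$. In particular $\rho^{-Cr}\lesssim1$. Each statement below about $Q$ holds with high probability, simultaneously for all the systems it mentions. We work on the intersection of these finitely many events.

Let $H(\xi)$ be the Hessian of $\sum_i\xi_iQ_i$, so that $H(\xi)y=\nabla Q(y)^T\xi$. The usual net bound for a Gaussian trilinear form gives
$$\|\nabla Q(y)\|\le C\sqrt d\,|y|,\qquad\|H(\xi)\|\le C\sqrt d\,|\xi|,\qquad y,\xi\in\mathbb C^d. \tag{3.1}$$

A *normalized system* is a map
$$F(x)=PQ(x)-Lx-\beta,\qquad PP^*+LL^*=I,\quad|\beta|\le2d,$$
with complex $d\times d$ matrices $P,L$. It is *real* if $P,L,\beta$ are real. These systems form a compact family, which will contain the rescalings of $Q(y)-Ay-b$ that we need. From $|\eta|\le|P^T\eta|+|L^T\eta|$ and (3.1) we get
$$|\eta|\le d\,|P^T\eta|+|\nabla F(x)^T\eta|,\qquad|x|\le4,\ \eta\in\mathbb C^d. \tag{3.2}$$

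**Lemma 3.1.** *Let $M=G+B$ be an $n\times n$ matrix, with $B$ complex deterministic and $G$ real Gaussian with entries of variance at least $1$. Assume either that the entries of $G$ are independent, or that $G,B$ are symmetric and the entries of $G$ on and above the diagonal are independent. If $2n\kappa\le1$, then $\operatorname{cork}_\kappa M\ge\ell$ has probability at most $4^n(2n\kappa)^{\ell^2/2}$.*

**Proof.** Take an $\ell$-dimensional subspace on which $|Mv|\le\kappa|v|$. Choosing a maximal minor gives an index set $I$ and a basis $(v_i)_{i\in I}$ which restricts to the canonical basis on $I$ and has entries bounded by $1$. Do the same for $M^T$, obtaining $I'$ and $(w_j)_{j\in I'}$. In the symmetric case take $I'=I$.

If $M$ and $\widetilde M$ both admit such bases, for the same $I,I'$, and agree outside the block $I'\times I$, then
$$|(M-\widetilde M)_{ji}|=|\widetilde w_j^T(M-\widetilde M)v_i|\le2n\kappa .$$
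So, given the other entries, each entry of $G$ in this block is confined to an interval of length $2n\kappa$. The block contains at least $\ell^2/2$ independent entries. Sum over $I,I'$. $\square$

**Lemma 3.2.** *(i) For every unit $v\in\mathbb C^d$, $\operatorname{cork}_{\rho_0}\nabla Q(v)<r$ and $\operatorname{cork}_{\rho_0}H(v)<r$.*

*(ii) For $\tau\in\{\rho_0,\rho^2,\rho^5\}$ and every normalized $F$,*
$$\mathcal P_\tau\{x\in\mathbb C^d:|x|\le2,\ \operatorname{cork}_{\tau^2}\nabla F(x)\ge r\}\le\tau^{-r}.$$

**Proof.** (i) Up to a phase, $v=v'+iv''$ with $v',v''$ real and orthogonal, and $|v'|^2\ge1/2$. Condition on the part coming from $v''$. Apply Lemma 3.1 to $H(v)$, and to a square block of $\nabla Q(v)$ restricted to $\{v',v''\}^\perp$. With threshold $2\rho_0$, the failure probability is at most $\rho_0^{r^2/3}$. A union bound over a net of $\rho_0^{-Cd}$ vectors concludes.

(ii) Choose $P'$ with $\|P'-P\|\le\tau^2$ and $\|P'^{-1}\|\le\tau^{-2}$, and put $A:=P'^{-1}L$. By (3.2), the points in question satisfy $\operatorname{cork}_{2d^2\tau^2}(\nabla Q(x)-A)\ge r$. Round $A$ and these points to fixed $\tau^2$-nets. The threshold becomes at most $d^3\tau^2$.

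Let $K:=\lceil\sqrt d\rceil$. If the bound fails, the rounded points are not all within $\tau/4$ of a complex subspace of dimension at most $2K$. So we can select $x_1,\dots,x_K$ among them, with $x_i$ at distance at least $\tau/4$ from the complexification of $E_{i-1}$. Here $E_i$ is the real span of the real and imaginary parts of $x_1,\dots,x_i$.

Fix $A,x_1,\dots,x_K$, and a real orthonormal basis of $E_K$ adapted to the flag $(E_i)$. The restrictions of $\nabla Q(v)$ to $E_K^\perp$, for $v$ in this basis, are independent matrices with independent entries of variance $2$. The point $x_i$ has a coordinate of modulus at least $\tau/6$ on a basis vector orthogonal to $E_{i-1}$. Condition on the matrices of the other basis vectors of $E_i$. By Lemma 3.1, the event
$$\operatorname{cork}_{d^3\tau^2}\big((\nabla Q(x_i)-A)|_{E_K^\perp}\big)\ge r-2K$$
then has probability at most $\tau^{r^2/3}$. So all $K$ events occur with probability at most $\tau^{Kr^2/3}$. There are $\tau^{-Cd^2}$ choices of $(A,x_1,\dots,x_K)$, and $Kr^2\ge d^{2.3}$. $\square$

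**Lemma 3.3.** *Let $\tau\in\{\rho_0,\rho^5\}$, let $F$ be normalized, and let $V\subset\mathbb C^d$ be an affine subspace of dimension $n$. Then*
$$\mathcal P_\tau\{x:|x|\le2,\ \operatorname{dist}(x,V)\le\tau^7,\ |F(x)|\le\tau^7\}\le2^n\tau^{-Cr}.$$

**Proof.** For $n\le r$ this is a volume bound, so let $n>r$. By Lemma 3.2 (ii), it suffices to bound a $\tau$-separated set of such points with $\operatorname{cork}_{\tau^2}\nabla F<r$. Project this set on $V$ and call the result $S$. On $S$ we have $|F|\le d\tau^7$ and $\operatorname{cork}_{\tau^2/2}\nabla F<r$.

Define $\Phi(x):=(\Pi F(x),\Pi'x)$ on $V$, with complex Gaussian matrices $\Pi,\Pi'$ of sizes $(n-r)\times d$ and $r\times d$. Fix $x\in S$. With probability at least $1/2$ we have $\|\Pi\|,\|\Pi'\|\le d$ and $\|\nabla\Phi(x)^{-1}\|\le d^C\tau^{-2}$. To see this, apply the bound on the inverse of a square Gaussian matrix twice: to $\Pi$ on the $n-r$ largest singular directions of $\nabla F(x)|_V$, and to $\Pi'$ on the kernel of $\Pi\nabla F(x)|_V$.

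Fix $\Pi,\Pi'$ for which these bounds hold at half of the points of $S$. At each such $x$, by the quantitative inverse function theorem, $\Phi$ maps a neighborhood of $x$ contained in $B(x,\tau/3)$ biholomorphically onto $B(\Phi(x),\tau^5)$. This ball contains a point $(0,w)$ with $w$ in a fixed grid of cardinal $\tau^{-Cr}$. For each $w$, the system $\Phi=(0,w)$ has at most $2^n$ simple solutions by Bézout's theorem. $\square$

**Lemma 3.4.** *Let $V,W\subset\mathbb C^d$ be linear subspaces of equal dimension. There is a subspace $V'\subset V$, of codimension at most $\lceil d^{0.98}\rceil$ in $V$, on which $|\pi_WQ(z)|\ge\rho_0^7|z|^2$.*

**Proof.** Put $n:=\lceil d^{0.98}\rceil$. We may assume $\dim V>n$. In orthonormal coordinates, $z\mapsto(\pi_WQ(z),\pi_{V^\perp}z)$ is a normalized system. By Lemma 3.3, the unit vectors of $V$ with $|\pi_WQ|\le\rho_0^7$ are covered by $3^d$ balls of radius $\rho_0$ centered at such vectors. A uniformly random subspace of codimension $n$ in $V$ meets one given ball with probability at most $(d\rho_0^2)^n\le e^{-d^{1.01}}$. So some such subspace avoids them all. $\square$

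### 3.3 The number of zeros in a small ball

We normalize the complex Monge–Ampère operator by $(dd^c\log|z|)^d=\delta_0$, and use two standard facts, see [12].

First, let $G$ be holomorphic with values in $\mathbb C^d$, with a zero in a ball and none on its boundary. A locally bounded plurisubharmonic function that equals $\log|G|$ near the boundary has Monge–Ampère mass at least $1$ in the ball.

Second, let $w,v$ be locally bounded and plurisubharmonic on $\mathbb C^d$, with $v\to\infty$ at infinity and $w-v$ bounded above. Then the total mass of $w$ is at most that of $v$ [12, Theorem 5.6.1]. For $v=\max_j a_j\log^+|z_j|$ on an orthogonal sum $\bigoplus_j V_j$, the total mass is $\prod_j a_j^{\dim V_j}$.

**Proposition 3.5.** *Fix a constant $C_1\ge1$ and $\kappa\in\{\rho,\rho^4\}$. Let $F$ be normalized, let $x_0$ be a zero with $|x_0|\le2$, and let $m:=\operatorname{cork}_\kappa\nabla F(x_0)$. The number of zeros $x$ of $F$ such that*
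$$|x-x_0|\le\kappa\rho,\qquad s_1(\nabla F(x))\ge\delta_1:=e^{-d^{C_1}},$$
*is $\lesssim2^m$.*

**Proof.** *Step 1: coordinates.* Let $J:=\nabla F(x_0)$. By pigeonhole, there is $t\in[\kappa\rho,\kappa\Lambda^{-8}]$ such that $J$ has at most $Cd^{0.98}$ singular values in $(t,t\Lambda^8]$. Let $V_1$ and $V_2'$ be the source spaces of the singular values larger than $t\Lambda^8$ and at most $t$, respectively. Let $W_1,W_2$ be the corresponding target spaces, and $W_3:=(W_1\oplus W_2)^\perp$.

By (3.2), $|P^*\eta|\ge|\eta|/(2d)$ on $W_2$. Lemma 3.4, applied to $V_2'$ and $P^*W_2$, gives $V_2\subset V_2'$ such that
$$|\pi_{W_2}PQ(z)|\ge\rho_0^8|z|^2\quad\text{on }V_2 .$$
With $V_3:=(V_1\oplus V_2)^\perp$, we have $\dim V_2\le m$ and $\dim V_3\le Cd^{0.98}$. Write $z=z_1+z_2+z_3$ accordingly, and define
$$G(z):=\big(\Lambda^3t^{-1}(J|_{V_1})^{-1}\pi_{W_1},\ t^{-2}\pi_{W_2},\ \pi_{W_3}\big)F(x_0+tz),\qquad h(z):=\max(\Lambda^3|z_1|,|z_2|^2).$$
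Note that $|G(z)|\ge|F(x_0+tz)|$. Since $F(x_0+tz)=tJz+t^2PQ(z)$, on the region $\{|z_1|\le3,\ |z_2|\le2\Lambda,\ |z_3|\le3\}$ we have
$$G(z)=\big(\Lambda^3z_1,\ \pi_{W_2}PQ(z_2),\ 0\big)+O\big(d(1+|z_2|)\big).$$
Hence, on this region,
$$|G|\le d^2(1+h),\qquad\text{and}\qquad|G|\ge\rho_0^9h\ \text{ if }h\ge\Lambda/2. \tag{3.3}$$
In particular, the zeros to be counted satisfy $|z|\le1$ and $h<\Lambda/2$.

*Step 2: a global plurisubharmonic function.* Let $\varepsilon:=20d^{-0.02}$ and
$$\phi:=(1+\varepsilon)\log h-\tfrac32\varepsilon\log\Lambda .$$
Then $\phi=\log(\rho_0^{10}h)$ where $h=\Lambda$, and $\phi=\log(\rho_0^{-10}h)$ where $h=\Lambda^2$. Define $u$ on $\{|z_3|<3\}$ as $\log|G|$ where $h\le\Lambda$, as $\max(\log|G|,\phi)$ where $\Lambda\le h\le\Lambda^2$, and as $\phi$ where $h\ge\Lambda^2$. By (3.3), $u$ is plurisubharmonic and $u\le(1+\varepsilon)\log^+h+C\log d$.

Let $M:=d^{C_1+1}$ and
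$$\psi:=(1+\varepsilon)\log^+h+M\log(|z_3|/2).$$
We have $\psi>\max(u,-M)$ where $5/2\le|z_3|<3$. So the function $w$, equal to $\max(u,\psi,-M)$ on $\{|z_3|<3\}$ and to $\psi$ elsewhere, is plurisubharmonic and locally bounded on $\mathbb C^d$.

*Step 3: comparison of masses.* The balls of radius $\delta_1\Lambda^{-4}$ around the zeros to be counted, in the variable $z$, are disjoint. Near their boundaries, $\log|G|\ge-M/10$, $h<\Lambda$ and $\psi\le-M/5$, so $w=\log|G|$. The number of these zeros is therefore at most the total mass of $w$.

Using $a+b\le\max((1+\varepsilon)a,(1+1/\varepsilon)b)$ for $a,b\ge0$, we see that, up to an additive constant,
$$w\le\max\big((1+\varepsilon)^2\log^+|z_1|,\ 2(1+\varepsilon)^2\log^+|z_2|,\ (2M/\varepsilon)\log^+|z_3|\big).$$
The total mass of $w$ is thus at most $(1+\varepsilon)^{2d}\,2^m\,(2M/\varepsilon)^{\dim V_3}\lesssim2^m$. $\square$

### 3.4 Extraction of nearly orthogonal points

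**Lemma 3.6.** *Let $S$ be a finite set, and let $f_1,\dots,f_q$, with $q\le2$, map $S$ into the ball of radius $2$ of a Euclidean space. Let $0<\tau<1$. There are closed balls $B(c_j,t_j)$ with $t_j\in[\tau,2]$ such that $S':=\bigcap_jf_j^{-1}(B(c_j,t_j))$ satisfies $|S'|\ge(\tau/2)^{qr}|S|$, and the following holds. If $t_j\ge2\tau$, then under the uniform law on $S'$ the vector $u:=(f_j-c_j)/t_j$ satisfies*
$$\mathbb E(1-|u|)\le C/r,\qquad\mathbb E|u\cdot v|^p\le Cr^{-p/2}\quad\text{for all unit }v\text{ and }p\in\{2,4,8\}. \tag{3.4}$$

**Proof.** Choose the balls to maximize $|S'|\prod_jt_j^{-r}$. Comparison with the balls $B(0,2)$ gives the bound on $|S'|$. If $t_j\ge2\tau$, maximality shows that $u$ falls in any ball of radius $s\in[1/2,1]$ with probability at most $s^r$. Apply this to $B(0,s)$, and to $B(sv,\sqrt{1-s^2})$, which contains the cap $\{|u|\le1,\ u\cdot v\ge s\}$. Integrating the resulting tails gives (3.4). $\square$

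In complex spaces, (3.4) also bounds Hermitian products. We will also use the following remark. If $T,T'$ are independent copies of a bounded random vector and $E$ is a subspace of dimension at most $k$, then
$$\mathbb E|\pi_ET|^2=\operatorname{tr}\big(\pi_E\,\mathbb E[TT^*]\big)\le\sqrt k\,\big(\mathbb E|\langle T,T'\rangle|^2\big)^{1/2}. \tag{3.5}$$

### 3.5 Almost singular zeros

**Lemma 3.7.** *There is an absolute constant $C_0\ge3$ such that, with $\delta:=e^{-d^{C_0}}$ and $k:=3d^2$, the following holds.*

*(i) Let $F$ be real normalized. Let $(x_i,\eta_i)_{i\le k}$ be pairs of complex vectors with*
$$|x_i|\le2,\qquad|\eta_i|=1,\qquad|F(x_i)|\le\delta,\qquad|\nabla F(x_i)^T\eta_i|\le\delta,$$
*and put $\xi_i:=P^T\eta_i$. Then $|\sum_i\alpha_i\,\xi_i\otimes x_i\otimes x_i|<\delta^{1/2}$ for some unit $\alpha\in\mathbb C^k$.*

*(ii) $|Q(y)|\ge\delta|y|^2$ for all $y\in\mathbb C^d$.*

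**Proof.** (i) Let $\mathcal B$ be the set of coefficient arrays $g$ for which a counterexample exists. A counterexample consists of $P,L,\beta,(x_i,\eta_i)_i$ as above, and of a matrix $R$ such that the Gram matrix of the $k$ tensors is $\delta I+R^*R$. For fixed $g$, the counterexamples form a compact set, described by $d^C$ polynomial conditions of bounded degree in $d^C$ real variables. Select the lexicographically smallest one. This defines a semialgebraic map on $\mathcal B$.

Let $f(g)$ be a real coordinate of one of the selected vectors $x_i$ or $F(x_i)$. Its graph is defined by a formula with two blocks of quantifiers. By quantifier elimination [3, Theorem 14.16], a formula with boundedly many blocks, one free variable, $d^C$ quantified variables and $d^C$ polynomials of bounded degree defines a union of at most $K=\exp(d^C)$ intervals and points. This bound does not depend on the coefficients, hence not on $\delta$.

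So on any line parallel to a coordinate axis, each level set of $f$ has at most $K$ components. By the area formula, $\int|\partial f|\le2K\sup|f|$ on that line, where $\partial$ is the partial derivative along it. We integrate this bound against the Gaussian law. If $\mathcal B$ has probability at least $1/d$, we find an interior point of $\mathcal B$ near which the selection is $\mathrm C^1$ and at which
$$|\partial x_i|\le d^CK,\qquad|\partial[F(x_i)]|\le d^CK\delta$$
for all $i$ and all partial derivatives $\partial$.

At this point, since $k>2d^2+d$, there is a unit $\alpha$ with $\sum_i\alpha_i\,\eta_i\otimes(Q(x_i),x_i,1)=0$. In $\sum_i\alpha_i\eta_i^T\partial[F(x_i)]$, this choice cancels the terms containing $\partial P$, $\partial L$ and $\partial\beta$. What remains is
$$\sum_i\alpha_i\,\xi_i^T(\partial Q)(x_i)=\sum_i\alpha_i\eta_i^T\partial[F(x_i)]-\sum_i\alpha_i\eta_i^T\nabla F(x_i)\,\partial x_i .$$
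The right side is at most $d^CK\delta$ in modulus. As $\partial$ varies, the left side runs through the coordinates of $\sum\alpha_i\xi_i\otimes x_i\otimes x_i$. For $C_0$ large, this contradicts the lower bound $\delta^{1/2}$. So $\mathcal B$ has probability less than $1/d$.

(ii) If $|x|=1$ and $|Q(x)|\le\delta$, then $|\nabla Q(x)x|\le2\delta$. So $|\nabla Q(x)^T\xi|\le2\delta$ for some unit $\xi$. If such pairs $(x,\xi)$ existed with probability at least $1/d$, the same selection argument, with $F=Q$ fixed and a single pair, would give $1=|\xi\otimes x\otimes x|\le d^CK\delta$. This is false. $\square$

We keep this value of $\delta$ for the rest of the paper.

**Proposition 3.8.** *Let $\tau:=\rho^5$. For every real normalized $F$,*
$$\mathcal P_\tau\{x\in\mathbb C^d:|x|\le2,\ |F(x)|\le\delta,\ s_1(\nabla F(x))\le\delta\}\lesssim2^{d/2}.$$

**Proof.** Let $S$ be a $\tau$-separated subset. For $x\in S$, choose a unit $\eta$ with $|\nabla F(x)^T\eta|\le\delta$, and put $\xi:=P^T\eta$. Apply Lemma 3.6 to the two maps $x$ and $\xi$, with minimal radius $\tau':=\tau^{16}$. Then $|S|\lesssim|S'|$. If $t_1<2\tau'$, then $S'$ is a single point. So assume $t_1\ge2\tau'$.

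*Step 1: $\xi$ is almost constant on $S'$.* Suppose that $t_2\ge2\tau'$. Let $u:=\pi_{c_1^\perp}x/t_1$, $v:=\pi_{c_2^\perp}\xi/t_2$ and $T:=v\otimes u\otimes u$. Under the uniform law on $S'$, (3.4) and Cauchy–Schwarz give
$$|T|\le1,\qquad\mathbb E|T|^2\ge1-C/r,\qquad\mathbb E|\langle T,T'\rangle|^2\le C/r^3 .$$
With $k=3d^2$, the right side of (3.5) is at most $Cd/r^{3/2}$, which tends to $0$. So we can choose $k$ points of $S'$ successively, each $T_i$ being at distance at least $1/2$ from the span of the previous ones. Then $|\sum\alpha_iT_i|\ge(2\sqrt k)^{-k}$ for all unit $\alpha$.

The tensor $T$ is the image of $\xi\otimes x\otimes x$ under a fixed linear map of norm at most $\tau'^{-3}$. Since $\tau'^3(2\sqrt k)^{-k}>\delta^{1/2}$, this contradicts Lemma 3.7. Hence $t_2<2\tau'$.

*Step 2: $S'$ is close to an isotropic subspace.* Fix $x_0\in S'$, with associated vectors $\eta_0,\xi_0$. On $S'$ we have
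$$H(\xi)x=L^T\eta+O(\delta),\qquad Lx=PQ(x)-\beta+O(\delta),\qquad|\xi-\xi_0|\le4\tau' .$$
Therefore, for $x,x'\in S'$,
$$\begin{aligned}(x'-x_0)^TH(\xi_0)(x-x_0)&=(\eta-\eta_0)^TL(x'-x_0)+O(\sqrt d\,\tau')\\&=(\xi-\xi_0)^T\big(Q(x')-Q(x_0)\big)+O(\sqrt d\,\tau').\end{aligned}$$
So $|h'^TH(\xi_0)h|\le d\tau'$ for all $h,h'$ in the absolutely convex hull of $S'-x_0$.

Consider the John ellipsoid of this hull, which is Hermitian. Let $E$ be the span of its semi-axes longer than $\tau^7/d$, and let $n:=\dim E$. Then $S'$ is within $\tau^7$ of $x_0+E$, and
$$|h'^TH(\xi_0)h|\le d^3\tau^2|h||h'|,\qquad h,h'\in E .$$
The vectors $h\in E$ such that $H(\xi_0)h$ lies in the complex conjugate of $E$ form a space of dimension at least $2n-d$. On this space, $|H(\xi_0)h|\le d^3\tau^2|h|$. By (3.2), $|\xi_0|\ge1/(2d)$, so Lemma 3.2 (i) gives $2n-d<r$. Finally, Lemma 3.3 yields $|S'|\le2^{(d+r)/2}\tau^{-Cr}\lesssim2^{d/2}$. $\square$

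### 3.6 Almost real zeros

In this subsection, $\tau:=\rho^5$, $\sigma:=\tau^3$ and $\lambda:=d^{0.48}$. We write $\gamma_\Sigma$ for the density of the centered Gaussian law on $\mathbb R^d$ with covariance $\Sigma$.

Fix a $\tau^6$-net $\mathcal F$ of the real triples $(P,L,\beta)$ that define normalized systems, such that each $P$ is invertible and $|\mathcal F|\le\exp(Cd^{2.07})$. For $F\in\mathcal F$, put
$$D_F(u):=\det\big(\nabla F(u)\nabla F(u)^T+\lambda^2PP^T\big),\qquad\Theta_F:=\max_{1\le s\le2d}e^{-s/2}\det(sPP^T+LL^T).$$
We will bound a packing number by a Jacobian times a volume. The next lemma bounds the Jacobian by $\Theta_F^{1/2}$, and the one after it bounds the volume by $2^{d/2}\Theta_F^{-1/2}$.

**Lemma 3.9.** *Let $n:=\lceil d^{0.4}\rceil$. For all $F\in\mathcal F$, and all $u_1,\dots,u_n$ in the real unit ball with $\sum_{i\ne j}(u_i\cdot u_j)^2\le1$, we have $\min_iD_F(u_i)\lesssim\Theta_F$.*

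**Proof.** Fix $F$, and put $A:=P^{-1}L$. Then
$$D_F(u)=(\det P)^2\det(BB^T+\lambda^2I),\qquad B:=\nabla Q(u)-A .$$
By Cauchy–Binet, $\det(BB^T+\lambda^2I)$ is the sum of the squared minors of $B$, those of size $j$ having weight $\lambda^{2(d-j)}$.

In a basis adapted to $u$, the entries of $\nabla Q(u)$ are independent. They have variance at most $2$, except in one column where it is at most $4$. The mean of a squared minor is nondecreasing and affine in each column variance. At the price of a factor $2$, we may thus take all variances equal to $2$, and then take $A$ diagonal by orthogonal invariance.

Let $e_j$ be the $j$-th elementary symmetric function of the eigenvalues of $AA^T$. Expanding the minors gives
$$\mathbb E\det(BB^T+\lambda^2I)\le2\sum_{l=0}^de_{d-l}\sum_{j=0}^l\binom lj^2j!\,2^j\lambda^{2(l-j)}\le2e^{\lambda\sqrt{2d}}\sum_{l=0}^de_{d-l}\,2^l\,l!\,.$$
Take $s=\max(1,2l)$. Then $2^ll!\le C\sqrt d\,e^{-s/2}s^l$ and $(\det P)^2e_{d-l}s^l\le\det(sPP^T+LL^T)$. Hence $\mathbb ED_F(u)\lesssim\Theta_F$.

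Now fix the $u_i$. The map $B\mapsto\log\det(BB^T+\lambda^2I)$ is $\sqrt d/\lambda$-Lipschitz for the Hilbert–Schmidt norm. The Gram matrix of the $u_i$ has norm at most $2$. So $\sum_i\log D_F(u_i)$ is a $C\sqrt{nd}/\lambda$-Lipschitz function of $g$. By Gaussian concentration, it exceeds its mean by $nd^{0.98}$ with probability at most $\exp(-d^{2.32}/C)$. By Jensen's inequality, the mean is at most $\sum_i\log\mathbb ED_F(u_i)$.

We conclude by a union bound over $\mathcal F$ and over a $\tau$-net of the tuples $(u_i)$, since $\log D_F$ is $d^C$-Lipschitz in $u$ by (3.1). $\square$

Let $k:=\lceil d^{1.1}\rceil$. Let $\mathcal S$ be the set of symmetric matrices $\Sigma\ge I$ with entries in $d^{-3}\mathbb Z$ and $\operatorname{tr}(\Sigma-I)\le d^{0.95}$. Given $\Sigma\in\mathcal S$ and $u_1,\dots,u_k\in\mathbb R^d$, put $a_i:=\Sigma^{-1/2}Q(u_i)$. We call the tuple *admissible* if for each $i$:

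(a) $\big||u_i|-1\big|\le d^{-0.8}$;

(b) the squared distance from $u_i\otimes u_i$ to the span of $(u_j\otimes u_j)_{j<i}$ is at least $1-d^{-0.3}$;

(c) $|a_i|\le d^{0.6}$ and $\sum_{j<i}(u_i\cdot u_j)^2|a_i\cdot a_j|\le d^{0.8}$.

**Lemma 3.10.** *For all $F\in\mathcal F$ and $\Sigma\in\mathcal S$, the integral*
$$\mathcal Z:=\int_{\text{admissible}}\ \prod_{i=1}^k\gamma_{\sigma^2I}(F(u_i))\,du_1\cdots du_k$$
*satisfies $\mathcal Z^{1/k}\lesssim2^{d/2}\Theta_F^{-1/2}$.*

**Proof.** Fix $F$, $\Sigma$, and a tuple satisfying (a) and (b). The vector $(Q(u_i))_{i\le k}$ is Gaussian with covariance $\Gamma\otimes I$, where $\Gamma_{ij}=(u_i\cdot u_j)^2$. By (b), $\det\Gamma\ge(1-d^{-0.3})^k$. Moreover,
$$\Gamma^{-1}\otimes I\ \ge\ \Gamma^{-1}\otimes\Sigma^{-1}\ \ge\ (2I-\Gamma)\otimes\Sigma^{-1}.$$
So at the values $(w_i)$ of this vector for which (c) holds, its density is at most
$$(2\pi)^{-kd/2}e^{Ckd^{0.8}}\exp\Big(-\frac12\sum_iw_i^T\Sigma^{-1}w_i\Big)\le e^{Ckd^{0.95}}\prod_i\gamma_\Sigma(w_i).$$
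By Fubini's theorem, $\mathbb E\mathcal Z\le(e^{Cd^{0.95}}\mathcal I)^k$, where
$$\mathcal I:=\int_{|u|\le1+d^{-0.8}}\gamma_{\Sigma'}(Lu+\beta)\,du,\qquad\Sigma':=P\Sigma P^T+\sigma^2I\ge PP^T .$$
Let $s$ attain the maximum in $\Theta_F$. A Gaussian integration gives
$$\begin{aligned}\mathcal I&\le e^{s/4+Cd^{0.2}}\int_{\mathbb R^d}e^{-s|u|^2/4}\gamma_{\Sigma'}(Lu+\beta)\,du\\&\le e^{s/4+Cd^{0.2}}\,2^{d/2}\det(s\Sigma'+2LL^T)^{-1/2}\ \le\ e^{Cd^{0.2}}\,2^{d/2}\,\Theta_F^{-1/2}.\end{aligned}$$
By Markov's inequality, $\mathcal Z\le e^{kd^{0.98}}\mathbb E\mathcal Z$ except with probability at most $\exp(-d^{2.08})$. There are at most $\exp(Cd^{2.07})$ pairs $(F,\Sigma)$. $\square$

**Proposition 3.11.** *For every real normalized $F$,*
$$\mathcal P_\tau\{x\in\mathbb C^d:|x|\le2,\ |F(x)|\le\delta,\ |\operatorname{Im}x|\le\delta\}\lesssim2^{d/2}.$$

**Proof.** *Step 1: rescaling.* Take a $\tau$-separated subset, and let $S$ be the set of its real parts. Then $S$ is $\tau/2$-separated and $|F|\le d\delta$ on $S$. Apply Lemma 3.6 to the identity map, with minimal radius $\tau/8$. We obtain a ball $B(c,t)$ and a subset $S'$ with $|S|\lesssim|S'|$. Either $S'$ is a single point, or $t\ge\tau/4$. In the latter case we write
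$$F(c+tu)=t^2PQ(u)+t\nabla F(c)u+F(c).$$
By (3.2), left multiplication by a matrix of norm at most $Cd\tau^{-2}$ turns this into a real normalized system in $u$. Round it to $\mathcal F$.

Changing notation, we are reduced to bounding a $\tau/4$-separated subset $S'$ of the unit ball, whose uniform law satisfies (3.4), and on which $|F|\le\tau^5$ for some $F\in\mathcal F$.

*Step 2: a density bound.* Take any subset containing at least half of $S'$, and sample $n=\lceil d^{0.4}\rceil$ independent uniform points from it. Then $\mathbb E\sum_{i\ne j}(u_i\cdot u_j)^2\le Cn^2/r<1$. By Lemma 3.9, $D_F\lesssim\Theta_F$ on a set $S''$ containing at least half of $S'$.

For $u_0\in S''$, let $J:=\nabla F(u_0)$. By (3.2), $JJ^T+\lambda^2PP^T\ge I/(2d^2)$. Hence $\det(J^TJ+\tau^2I)\le2D_F(u_0)$.

Let $h$ be centered Gaussian with covariance $\sigma^2(J^TJ+\tau^2I)^{-1}$, conditioned on $|Jh|^2+\tau^2|h|^2\le2d\sigma^2$. This event has probability at least $1/2$, and on it
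$$|h|\le\sqrt{2d}\,\tau^2,\qquad|F(u_0+h)-Jh|\le d^C\tau^4 .$$
So the density of $u=u_0+h$ is at most $CD_F(u_0)^{1/2}\gamma_{\sigma^2I}(F(u))$. The supports of these laws are disjoint as $u_0$ varies. Their uniform mixture $\mathbf m$ over $S''$ therefore satisfies
$$\mathbf m(du)\le\frac{\Xi}{|S'|}\,\gamma_{\sigma^2I}(F(u))\,du,\qquad\text{with }\ \Xi\lesssim\Theta_F^{1/2}. \tag{3.6}$$
Under $\mathbf m$ we still have $\mathbb E\big||u|-1\big|\le C/r$, and $\mathbb E(u\cdot v)^4\le C/r^2$ for unit $v$.

*Step 3: admissible tuples.* By (3.1), $|Q(u)|^2\le Cd$ on the support of $\mathbf m$. So there is $\Sigma\in\mathcal S$ with
$$\Sigma\ge I+d^{-0.1}\int Q(u)Q(u)^T\,\mathbf m(du).$$
Then $a:=\Sigma^{-1/2}Q(u)$ satisfies $|a|^2\le Cd$ and $\mathbb E[aa^T]\le d^{0.1}I$.

Sample $u_1,\dots,u_k$ independently from $\mathbf m$, and condition on $u_1,\dots,u_{i-1}$. By (3.5), the squared norm of the projection of $u_i\otimes u_i$ on the span in (b) has mean at most $C\sqrt k/r\le Cd^{-0.35}$. By Cauchy–Schwarz, the sum in (c) has mean at most
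$$k\cdot(C/r)\cdot(Cd^{1.1})^{1/2}\le Cd^{0.75}.$$
By Markov's inequality, (a), (b) and (c) hold at index $i$ with conditional probability at least $1/2$. So the tuple is admissible with probability at least $2^{-k}$. With (3.6), this gives $2^{-k}\le(\Xi/|S'|)^k\mathcal Z$. Lemma 3.10 now yields $|S'|\le2\,\Xi\,\mathcal Z^{1/k}\lesssim2^{d/2}$. $\square$

### 3.7 Proof of the upper bound in Theorem 2.4

Let $A,b$ be real, and let $F(y):=Q(y)-Ay-b$. By Lemma 3.7 (ii) and Bézout's theorem, $F$ has finitely many complex zeros, and at most $2^d$.

*Step 1: choice of the origin.* Let $m_0:=\lceil(d+r)/2\rceil$. For $y\in\mathbb C^d$, let $s(y)$ be the $m_0$-th smallest singular value of $\nabla Q(y)-A$. The function $s$ is $d$-Lipschitz, and $s(\bar y)=s(y)$. Two subspaces of dimension $m_0$ meet in dimension at least $r$, so Lemma 3.2 (i) gives
$$s(y)+s(y')\ge\rho_0|y-y'| .$$
In particular, $s$ attains its minimum over $\mathbb R^d$. After a real translation, which changes only $A$ and $b$, we may assume that the minimum is at $0$. Taking $y'=\bar y$ gives $|\operatorname{Im}y|\le s(y)/\rho_0$. Hence $s(0)\le s(\operatorname{Re}y)\le(1+d/\rho_0)s(y)$. Taking $y'=0$ then gives
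$$s(y)\ge\rho_0^3|y|,\qquad y\in\mathbb C^d. \tag{3.7}$$

We will prove that, if $b\ne0$,
$$\big|\{y:F(y)=0,\ |\operatorname{Im}y|<\delta|y|/5\}\big|\lesssim2^{d/2}. \tag{3.8}$$
This implies the theorem. Indeed, if $b=0$, each nonzero real zero is an isolated complex zero, so it is a limit of zeros of $F-b_n$ for any real $b_n\to0$. Applying (3.8) to $F-b_n$ bounds the number of these zeros as well. Finally, $Cd^{0.98}\log d=o(d^{0.99})$.

*Step 2: rescaled systems.* Write $A=SO$, with $S=(AA^T)^{1/2}$ and $O$ orthogonal. For $t>0$, define
$$F_t(x):=t^{-1}(t^2+S^2)^{-1/2}F(tx)=P_tQ(x)-L_tx-\beta_t,$$
where
$$P_t=t(t^2+S^2)^{-1/2},\qquad L_t=S(t^2+S^2)^{-1/2}O,\qquad\beta_t=t^{-1}(t^2+S^2)^{-1/2}b .$$
The norm $|\beta_t|$ decreases from $\infty$ to $0$. After a dilation of $y$, which preserves (3.7), we may assume $|\beta_1|=d$. Then $F_t$ is real normalized for $t\ge1$. Since $\nabla F_t(x)=t^{-1}P_t(\nabla Q(tx)-A)$, it follows from (3.2) and (3.7) that
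$$\operatorname{cork}_{2\rho}\nabla F_t(x)<m_0,\qquad1\le|x|\le2. \tag{3.9}$$

*Step 3: reduction to a bounded range of scales.* Let $\Delta:=\delta^{-24}$. List $1$ and the distinct eigenvalues of $S$ larger than $1$ as $1=\sigma_0<\dots<\sigma_n$. Define $\sigma_0':=1$, and
$$\frac{\sigma'_{j+1}}{\sigma'_j}:=\begin{cases}\Delta&\text{if }\sigma_{j+1}/\sigma_j>2\Delta,\\ \sigma_{j+1}/\sigma_j&\text{otherwise.}\end{cases}$$
In the first case we say that the gap was shortened, by the factor $\sigma_{j+1}/(\Delta\sigma_j)>2$. Let $S'$ be obtained from $S$ by replacing each eigenvalue $\sigma_j$ by $\sigma_j'$. For $w\in\mathbb C^d$ with $|w|\le1/\Delta$, put
$$F'(y):=Q(y)-S'Oy-(1+S'^2)^{1/2}(1+S^2)^{-1/2}b-w .$$
Define $F'_t$ and $\beta'_t$ as in Step 2. The system $F'_t$ is normalized for $t\ge1$.

For $t\le1$ we have $|\beta'_t|\ge d-1$, so by (3.1) every zero of $F'$ has norm larger than $1$. Since $\|S'\|\le(2\Delta)^d$, Lemma 3.7 (ii) shows that every zero has norm at most $R:=5d(2\Delta)^d/\delta$.

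We now choose $w$. The Jacobian matrix $\nabla F'$ does not depend on $w$. The set $\{|y|\le R:|\det\nabla F'(y)|<\frac12(\Delta R)^{-d}\}$ has an image under $F'+w$ of volume at most a quarter of that of the ball of radius $1/\Delta$. We take $w$ outside this image. Then $F'$ has exactly $2^d$ zeros, all simple.

Write each of them as $y'=tx$, with $t$ a power of $2$ and $1\le|x|<2$. At most $d^C$ values of $t$ occur. The lower bound on the determinant gives
$$s_1(\nabla F'_t(x))\ge e^{-d^{C_1}} \tag{3.10}$$
for an absolute constant $C_1$.

For $t\ge1$, let $\theta(t)$ be the product of the factors of those shortened gaps whose midpoint $(\sigma'_j\sigma'_{j+1})^{1/2}$ is smaller than $t$. Put $\widetilde F_t:=F_{\theta(t)t}$. We claim that
$$\|F'_t-\widetilde F_t\|_{\mathrm C^1(\{|x|\le3\})}\le\delta^{10}. \tag{3.11}$$

To check this, consider an eigenvalue $\sigma$ of $S$ and its replacement $\sigma'$. The ratios $\sigma'/t$ and $\sigma/(\theta(t)t)$ are equal, or both at least $\Delta^{1/2}$, or both at most $\Delta^{-1/2}$. So the matrices $P$ and $L$ of the two systems differ by $O(\Delta^{-1/2})$.

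For the constant terms, $w$ contributes at most $1/\Delta$. On the eigenspace of $\sigma$, the vector $\beta_t$ is $\beta_1$ multiplied by $t^{-1}((1+\sigma^2)/(t^2+\sigma^2))^{1/2}$, and the same formula holds for $\beta'_t$ with $\sigma'$. If $\theta(t)>1$, then $t\ge\Delta^{1/2}$, and both constant terms are $O(d\Delta^{-1/2})$. If $\theta(t)=1$, the two multipliers are equal, or both are $t^{-1}(1+O(1/\Delta))$. This proves (3.11).

*Step 4: few zeros of $F'$ are exceptional.* Call a zero $y'=tx$ of $F'$ *exceptional* if
$$s_1(\nabla\widetilde F_t(x))\le\delta\qquad\text{or}\qquad|\operatorname{Im}x|\le\delta .$$
Fix $t$, and let $E$ be the set of the corresponding points $x$. By (3.11), $|\widetilde F_t|\le\delta$ on $E$. Propositions 3.8 and 3.11 give $\mathcal P_{\rho^5}(E)\lesssim2^{d/2}$. We split $E$ in two parts, and apply Proposition 3.5 to $F'_t$, as (3.10) allows.

The points of $E$ with $\operatorname{cork}_{\rho^4}\nabla F'_t<r$ are covered by $\lesssim2^{d/2}$ balls of radius $\rho^5$ centered at such points. Taking $\kappa=\rho^4$, each ball contains $\lesssim2^r\lesssim1$ points of $E$.

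By Lemma 3.2 (ii), the other points of $E$ are covered by $\rho^{-2r}\lesssim1$ balls of radius $\rho^2$ centered in $E$. At each center, $\operatorname{cork}_\rho\nabla F'_t<m_0$ by (3.9) and (3.11). Taking $\kappa=\rho$, each ball contains $\lesssim2^{m_0}\lesssim2^{d/2}$ points of $E$.

Summing over $t$, the number of exceptional zeros is $\lesssim2^{d/2}$.

*Step 5: the other zeros persist.* Let $y'=tx$ be a zero of $F'$ that is not exceptional. By (3.11) and the inverse function theorem, $\widetilde F_t$ has a zero within $\delta^8$ of $x$, and $F'_t$ has no other zero within $\delta^2$ of $x$. We thus obtain a zero $y$ of $F$ such that
$$|y-\theta(t)y'|\le\theta(t)\,t\,\delta^8,\qquad|\operatorname{Im}y|\ge\delta|y|/5 .$$

The map $y'\mapsto y$ is injective. Indeed, take two such zeros $y_1',y_2'$, with $t_1\le t_2$. If $\theta(t_1)=\theta(t_2)$ and $y_1=y_2$, then $|y_1'-y_2'|\le2t_2\delta^8$, which forces $y_1'=y_2'$. Otherwise $\theta(t_2)\ge2\theta(t_1)$ and $|y_2'|\ge|y_1'|$, so $|y_2|>|y_1|$.

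Now $F'$ has exactly $2^d$ zeros and $F$ has at most $2^d$. So the number of zeros of $F$ outside the image of this injection is at most the number of exceptional zeros. This proves (3.8), and completes the proof of Theorem 2.4. $\square$
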